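\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\def\real{\mathbb{R}}
\def\complex{\mathbb{C}}
\def\Tr{\mathop{\rm Tr}\nolimits}
\def\tr{\mathop{\rm tr}\nolimits}
\def\Re{\mathop{\rm Re}\nolimits}

\title{Holevo bound as the large deviation bound\\ of quantum point estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the optimal Bahadur slope of point estimation, with ellipsoidal error regions, for multi-parameter families of quantum states. The families are finite-dimensional, identifiable and regularly parametrized. They are either $C^1$ and of full rank, or real analytic and of constant rank. The second class includes pure-state families, in which the relative entropy diverges. We show that the optimal locally uniform slope is given exactly by the matrix form of the Holevo bound. The pointwise slope of an arbitrary estimator can exceed this value only on a null set, and a single estimator comes within any prescribed factor of it on a given compact set. The proof shows that Holevo's matrix inequality is equivalent to a one-parameter family of Cram\'er--Rao inequalities. In the full-rank case, we also give a sufficient condition for the bounds of point estimation and interval estimation to coincide.
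\end{abstract}

\section{Introduction}\label{s1}
In a regular classical family, Fisher information governs both the asymptotic covariance of estimators and the exponential decay of their error probabilities. The second role was found by Bahadur \cite{Ba60,Ba71}. In a family of quantum states with several parameters, the first role is played by the Holevo bound \cite{Hol,HM,YFG,YCH}. This bound accounts for the incompatibility of the best measurements for different parameters. We ask whether it also plays the second role.

The question needs a criterion that excludes superefficiency. Hayashi \cite{H06} introduced two such criteria for classical families whose support moves with the parameter. The bound $\alpha_1(\theta)$ concerns interval estimation, where the estimator may depend on the error bar. The bound $\alpha_2(\theta)$ concerns point estimation, where one estimator serves for all error bars. His paper ends by asking for a common understanding of this distinction and its quantum counterpart.

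For one quantum parameter, the bound for strongly consistent estimators is given by the Fisher information of the symmetric logarithmic derivative (SLD) \cite{H02}. Rates at a fixed error bar are studied in \cite{MKFEF}. For several parameters, large deviation results have been obtained for full state estimation by means of unitary symmetry \cite{H98,Keyl,GMPW}. To our knowledge, the slope for a general family has not been determined.

There are two obstacles. First, the slope is unchanged if the estimate is moved by $n^{-1/4}$. Hence it gives no control on the scale $n^{-1/2}$, where the usual proofs of the Holevo bound work. Second, the upper bounds in \cite{H06,H02} compare two parameter values. Such a comparison involves only one direction in the parameter space, so it does not detect incompatibility.

In this paper we prove that $\alpha_2(\theta)$ is given by the Holevo bound. We treat ellipsoidal error regions and finite-dimensional families that are either of full rank, or real analytic and of constant rank. The two parameter values are replaced by a spiral of parameter values, which forms one side of a holomorphic strip of states. The pitch of the spiral selects a quantum Fisher information $J^{(s)}_\theta$, $0<s<1$. We then show that the inequalities for all $s$, taken together, are equivalent to Holevo's.

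Section \ref{s2} gives the assumptions and reviews the known bounds. The results are stated in Section \ref{s3}. The upper bounds and the equivalence just mentioned are proved in Section \ref{s4}, and the estimators are constructed in Section \ref{s5}.

\section{Bahadur theory and Holevo bound}\label{s2}
Let $\Theta\subset\real^d$ be open, and let $\{\rho_\theta\mid\theta\in\Theta\}$ be a family of density matrices on a finite-dimensional Hilbert space ${\cal H}$. Throughout the paper, the map $\theta\mapsto\rho_\theta$ is injective and $C^1$, the derivatives $\partial_1\rho_\theta,\ldots,\partial_d\rho_\theta$ are linearly independent at each point, and one of the following conditions holds.
\begin{itemize}
\item[(F)] Every $\rho_\theta$ has full rank.
\item[(A)] The map is real analytic, and the rank of $\rho_\theta$ is constant.
\end{itemize}
Under (A) the support may move, and the relative entropy may be infinite. We write $\|\cdot\|$ for the Hilbert--Schmidt norm and $|\cdot|$ for the Euclidean norm. The error is measured by $|x|_G:=\sqrt{x^TGx}$, where $G\ne0$ is a real positive semidefinite matrix. A singular $G$ allows nuisance parameters.

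An estimator is any sequence $\vec M=\{M_n\}$, where $M_n$ is a positive operator-valued measure on ${\cal H}^{\otimes n}$ with outcomes in $\real^d$. For a state $\sigma$ and a Borel set $S\subset\real^d$, put
\begin{align*}
\gamma(\sigma,S):=\liminf_{n\to\infty}\frac{-1}{n}\log\Tr\sigma^{\otimes n}M_n(S)\in[0,\infty].
\end{align*}
This is a Borel function of $\sigma$. The exponential rate and its slope are
\begin{align*}
\beta(\vec M,\theta,\epsilon)&:=\gamma\bigl(\rho_\theta,\{t:|t-\theta|_G>\epsilon\}\bigr),\\
\alpha(\vec M,\theta)&:=\liminf_{\epsilon\to+0}\frac{1}{\epsilon^2}\beta(\vec M,\theta,\epsilon).
\end{align*}

Consider first $d=1$ and $G=1$. Nagaoka showed that the slope of a consistent estimator is at most half the Kubo--Mori--Bogoljubov information; see \cite[Theorem 2]{H02}. Hayashi \cite{H02} showed that this value can be reached at a prescribed point. He also showed that the bound drops to half the SLD information when the limit in $\epsilon$ is uniform in $\theta$ and the slope is continuous. Thus consistency alone does not exclude superefficiency.

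Next we recall the bounds on covariance matrices. Fix $\theta$, write $\rho=\rho_\theta$, and use an eigenbasis of $\rho$, with eigenvalues $\lambda_l$. Let ${\cal E}$ be the space of matrices $X$ such that $X_{lm}=0$ whenever $\lambda_l=\lambda_m=0$. Since the family consists of positive semidefinite matrices and $\Theta$ is open, we have $\partial_j\rho\in{\cal E}$. Put
\begin{align*}
\langle X,Y\rangle_s:=s\Tr X^*Y\rho+(1-s)\Tr X^*\rho Y,\qquad 0\le s\le1.
\end{align*}
For $0<s<1$ this is an inner product on ${\cal E}$. We define $L_j^{(s)}\in{\cal E}$ and a positive definite Hermitian matrix $J^{(s)}_\theta$ by
\begin{align*}
\partial_j\rho=sL_j^{(s)}\rho+(1-s)\rho L_j^{(s)},\qquad
(J^{(s)}_\theta)_{jk}:=\langle L_j^{(s)},L_k^{(s)}\rangle_s.
\end{align*}
For $a\in\complex^d$ and $D=\sum_ja_j\partial_j\rho$, this means
\begin{align}
a^*J^{(s)}_\theta a=\sum_{\lambda_l+\lambda_m>0}\frac{|D_{lm}|^2}{s\lambda_m+(1-s)\lambda_l}.\label{Js}
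\end{align}
These are monotone metrics in the sense of Petz \cite{Petz}. The real matrix $J^{(1/2)}_\theta$ is the SLD information, and (\ref{Js}) gives
\begin{align}
J^{(s)}_\theta\ge\tfrac12J^{(1/2)}_\theta.\label{half}
\end{align}
Under (F), the definition extends to $s=0,1$, and these values correspond to the right and left logarithmic derivatives. For fixed $s$, the matrix $J^{(s)}_\theta$ is continuous in $\theta$, because the map $X\mapsto sX\rho_\theta+(1-s)\rho_\theta X$ has constant rank.

Let ${\cal X}_\theta$ be the set of tuples $X=(X_1,\ldots,X_d)$ of Hermitian matrices with $\Tr\rho X_j=0$ and $\Tr(\partial_k\rho)X_j=\delta_{jk}$. Put $Z(X)_{jk}:=\Tr\rho X_jX_k$ and
\begin{align*}
{\cal V}_\theta:=\{V\hbox{ real symmetric}\mid V\ge Z(X)\hbox{ for some }X\in{\cal X}_\theta\}.
\end{align*}
The covariance matrix of a locally unbiased estimator belongs to ${\cal V}_\theta$ \cite{Hol}. The Holevo bound for a weight $W>0$ is
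\begin{align*}
C^H_\theta(W):=\min_{V\in{\cal V}_\theta}\tr WV.
\end{align*}

\section{Large deviation bounds}\label{s3}
Following \cite{H06}, we define
\begin{align*}
\alpha_1(\theta)&:=\lim_{R\to\infty}\limsup_{\epsilon\to+0}\frac1{\epsilon^2}\sup_{\vec M}\inf_{|\theta'-\theta|\le R\epsilon}\beta(\vec M,\theta',\epsilon),\\
\alpha_2(\vec M,\theta)&:=\lim_{R\to\infty}\liminf_{\epsilon\to+0}\frac1{\epsilon^2}\inf_{|\theta'-\theta|\le R\epsilon}\beta(\vec M,\theta',\epsilon),\\
\alpha_2(\theta)&:=\sup_{\vec M}\alpha_2(\vec M,\theta).
\end{align*}
Clearly $\alpha_2(\theta)\le\alpha_1(\theta)$. In \cite{H06} the radius of the neighborhood equals the error bar. We enlarge it because the constant estimator $\theta$ makes no error on that neighborhood.

Our bound is
\begin{align}
\overline\alpha(\theta):=\inf_{0<s<1}\ \inf_{a\in\complex^d,\ Ga\ne0}\frac{a^*J^{(s)}_\theta a}{2a^*Ga}.\label{bar}
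\end{align}
It is positive by (\ref{half}). It is also upper semicontinuous, being an infimum of continuous functions. The use of complex vectors $a$ is essential, since real ones give only the SLD bound. All the theorems below are stated under the assumptions of Section \ref{s2}.

\begin{thm}\label{t1}
Every estimator $\vec M$ satisfies
\begin{align}
\alpha_2(\vec M,\theta)&\le\overline\alpha(\theta)\quad\hbox{for every }\theta\in\Theta,\label{every}\\
\alpha(\vec M,\theta)&\le\overline\alpha(\theta)\quad\hbox{for Lebesgue almost every }\theta\in\Theta.\label{ae}
\end{align}
For a given estimator, one null set in (\ref{ae}) serves for all positive definite $G$.
\end{thm}

No consistency or uniformity is assumed in (\ref{ae}). It is a large deviation analogue of Le Cam's theorem on the set of superefficiency \cite{LC}. The next theorem identifies (\ref{bar}) with Holevo's bound.

\begin{thm}\label{t2}
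A real symmetric matrix $V$ belongs to ${\cal V}_\theta$ if and only if
\begin{align}
V\ge(J^{(s)}_\theta)^{-1}\quad\hbox{for all }0<s<1.\label{alls}
\end{align}
\end{thm}

The necessity of (\ref{alls}) is known. Yamagata \cite{Yam} minimized $\tr WV$ under each inequality separately and then maximized over $s$. He showed that this gives $C^H_\theta(W)$ for a class of two-parameter families. Theorem \ref{t2} says that imposing the inequalities simultaneously gives $C^H_\theta(W)$ for any number of parameters, with no further condition on the family.

\begin{thm}\label{t3}
For every $\theta\in\Theta$ we have $\alpha_2(\theta)=\overline\alpha(\theta)$. When $G>0$, this reads
\begin{align}
\frac{1}{2\alpha_2(\theta)}=\min_{X\in{\cal X}_\theta}\lambda_{\max}\bigl(\sqrt G\,Z(X)\sqrt G\bigr).\label{hol}
\end{align}
Moreover, for every compact $\Theta_0\subset\Theta$ and every $0<\eta<1$, there are an estimator $\vec M$ and $\epsilon_0>0$ such that
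\begin{align}
\beta(\vec M,\theta,\epsilon)\ge(1-\eta)\overline\alpha(\theta)\epsilon^2,\qquad\theta\in\Theta_0,\quad0<\epsilon\le\epsilon_0.\label{global}
\end{align}
\end{thm}

To state the result in the usual form, call a real matrix $V>0$ an {\it effective covariance} of $\vec M$ at $\theta$ if $\alpha(\vec M,\theta)\ge1/2$ for $G=V^{-1}$. This is the slope of a normal error with covariance $V/n$. By Theorem \ref{t2}, the inequality $\overline\alpha(\theta)\ge1/2$ for this $G$ is equivalent to $V\in{\cal V}_\theta$. Hence Theorems \ref{t1} and \ref{t3} give the following corollary.

\begin{cor}
For every estimator and almost every $\theta$, each effective covariance $V$ belongs to ${\cal V}_\theta$. In particular, $\tr WV\ge C^H_\theta(W)$ for all $W>0$. Conversely, if $V\in{\cal V}_\theta$ and $\eta>0$, some estimator satisfies $\alpha_2(\vec M,\theta)\ge1/2$ for $G=((1+\eta)V)^{-1}$.
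\end{cor}

As an example, consider an analytic family of pure states $\psi_\theta$, and put $\Gamma_{jk}:=\langle\partial_j\psi,(I-\rho)\partial_k\psi\rangle$. Then
\begin{align*}
J^{(s)}_\theta=\frac{(1-s)\Gamma+s\overline\Gamma}{s(1-s)}.
\end{align*}
Thus (\ref{bar}) has the same form as the classical bound $\inf_sI^s_{g,\theta}/(s(1-s))$ of \cite[Theorem 2]{H06} for $\kappa=2$. Let $d=2$ and $G=J^{(1/2)}_\theta=I$, and denote the eigenvalues of $4\Gamma$ by $1\pm b$. We obtain
\begin{align*}
\alpha_2(\theta)=\frac18\inf_{0<s<1}\left(\frac{1+b}{s}+\frac{1-b}{1-s}\right)=\frac{1+\sqrt{1-b^2}}{4}.
\end{align*}
For $0<b<1$, the optimal $s$ is none of $0$, $1/2$ and $1$.

Finally, we compare point estimation with interval estimation.

\begin{thm}\label{t4}
Assume (F). Suppose that the infimum in (\ref{bar}) is attained at the endpoint $s=1$ by a vector $a$ with $a^TGa=0$. Then $\alpha_1(\theta)=\alpha_2(\theta)$.
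\end{thm}

For example, take the family of all full-rank states, and let $\lambda_{\max}$ and $\lambda_{\min}$ be the extreme eigenvalues of $\rho_\theta$. Let $G$ be the Hilbert--Schmidt metric or the SLD metric at $\theta$. By (\ref{Js}), the infimum is attained at $s=1$ by the matrix unit $D=|l\rangle\langle m|$ with $l\neq m$, $\lambda_l=\lambda_{\min}$ and $\lambda_m=\lambda_{\max}$. This direction satisfies $a^TGa=0$. Therefore
\begin{align*}
\alpha_1(\theta)=\alpha_2(\theta)=
\begin{cases}
1/(2\lambda_{\max})&\hbox{for the Hilbert--Schmidt metric},\\
(1+\lambda_{\min}/\lambda_{\max})/4&\hbox{for the SLD metric}.
\end{cases}
\end{align*}

\section{Proofs of upper bounds}\label{s4}
We fix $\theta$ and write $\rho=\rho_\theta$. We will use the following remark. For any state $\sigma$, every finite Borel partition of $\real^d$ has a cell $S$ with $\gamma(\sigma,S)=0$. Indeed, some cell is the most probable one for infinitely many $n$.

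The first lemma takes the place of the formulas of Chernoff and Hoeffding in \cite{H06}. It rests on the Poisson inequality for subharmonic functions. On a strip this is Hirschman's form of the three-lines theorem \cite{Hir}, which has been used for quantum trace inequalities in \cite{SBT}.

\begin{lem}\label{l1}
Let $\Omega\subset\complex$ be an open disc or strip, and let $\nu$ be the harmonic measure on $\partial\Omega$ seen from $w_0\in\Omega$. Let $A(w)$ be a bounded continuous matrix function on $\overline\Omega$ which is holomorphic in $\Omega$ and satisfies $\Tr\sqrt\rho\,A(w)=1$. Put $\sigma_w:=A(w)A(w)^*/\|A(w)\|^2$. Then every estimator and every Borel set $S$ satisfy
\begin{align*}
\int\gamma(\sigma_w,S)\,\nu(dw)\le\gamma(\sigma_{w_0},S)+\int\|A(w)-\sqrt\rho\|^2\,\nu(dw).
\end{align*}
\end{lem}
\begin{proof}
The function
\begin{align*}
\log\bigl\|M_n(S)^{1/2}A(w)^{\otimes n}\bigr\|^2=\log\Tr\sigma_w^{\otimes n}M_n(S)+n\log\|A(w)\|^2
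\end{align*}
is the logarithm of the squared norm of a bounded holomorphic function. Hence it is subharmonic and bounded above, and its value at $w_0$ is at most its integral against $\nu$.

Since $A(w)-\sqrt\rho$ is orthogonal to $\sqrt\rho$, we have $0\le\log\|A(w)\|^2\le\|A(w)-\sqrt\rho\|^2$. Therefore
\begin{align*}
\int\frac{-1}{n}\log\Tr\sigma_w^{\otimes n}M_n(S)\,\nu(dw)
\le\frac{-1}{n}\log\Tr\sigma_{w_0}^{\otimes n}M_n(S)+\int\|A-\sqrt\rho\|^2\,d\nu.
\end{align*}
The integrand on the left is non-negative, so Fatou's lemma completes the proof.
\end{proof}

Next we construct suitable functions $A$. Fix $0<s<1$ and $a\in\complex^d$, and put
\begin{align*}
L:=\sum_ja_jL^{(s)}_j,\qquad B_+:=sL\sqrt\rho,\qquad B_-:=(1-s)L^*\sqrt\rho.
\end{align*}
Then
\begin{align}
B_+\sqrt\rho+\sqrt\rho B_-^*=\sum_ja_j\partial_j\rho,\qquad
\frac{\|B_+\|^2}{s}+\frac{\|B_-\|^2}{1-s}=a^*J^{(s)}_\theta a.\label{B}
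\end{align}
Taking the trace of the first equation gives $\Tr\rho L=0$, so $\Tr\sqrt\rho B_\pm=0$.

Near $\theta$, the square root $Q(\theta'):=\sqrt{\rho_{\theta'}}$ is a resolvent integral along a contour around the nonzero eigenvalues. Hence it is $C^1$, and under (A) it extends holomorphically to complex $\theta'$. Write $\dot Q(b):=\sum_jb_j\partial_jQ(\theta)$. Differentiating $\Tr Q^2=1$ gives $\Tr\sqrt\rho\,\dot Q(b)=0$.

\begin{lem}\label{l2}
For $(b,\zeta,\xi)$ near $0$ in $\real^d\times\complex^2$, there is a matrix ${\cal A}(b,\zeta,\xi)$, holomorphic in $(\zeta,\xi)$, such that $\Tr\sqrt\rho\,{\cal A}=1$ and
\begin{align}
{\cal A}(b,\zeta,\xi)=\sqrt\rho+\dot Q(b)+\zeta B_++\xi B_-+O(|b|^2+|\zeta|^2+|\xi|^2).\label{exp}
\end{align}
For $\xi=\overline\zeta$, the state ${\cal A}{\cal A}^*/\|{\cal A}\|^2$ equals $\rho_{\theta+b+2\Re(\zeta a)}$ under (A). Under (F), it differs from that state by $o(|b|+|\zeta|)$.
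\end{lem}
\begin{proof}
Under (F), take the right-hand side of (\ref{exp}) without the remainder. The claim then follows from (\ref{B}) and the differentiability of the family.

Under (A), put $r_l:=\sqrt{\lambda_l}$. Since $Q\ge0$ at real points and $Q^2=\rho_{\theta'}$, we have $\dot Q(a)\in{\cal E}$ and
\begin{align*}
\dot Q(a)_{lm}=\frac{sr_m^2+(1-s)r_l^2}{r_l+r_m}L_{lm}\qquad(r_l+r_m>0).
\end{align*}
Define $H\in{\cal E}$ by
\begin{align*}
H_{lm}:=\frac{sr_m-(1-s)r_l}{r_l+r_m}L_{lm}\qquad(r_l+r_m>0).
\end{align*}
Comparing entries gives $\dot Q(a)+\sqrt\rho H=B_+$ and $\dot Q(a)-H\sqrt\rho=B_-^*$. Consequently the matrix
\begin{align*}
{\cal A}_0(b,\zeta,\xi):=Q(\theta+b+\zeta a+\xi\overline a)\,e^{\zeta H-\xi H^*}
\end{align*}
has the expansion (\ref{exp}). For $\xi=\overline\zeta$ the exponential is unitary, so ${\cal A}_0{\cal A}_0^*=\rho_{\theta+b+2\Re(\zeta a)}$. The scalar $\Tr\sqrt\rho\,{\cal A}_0$ equals $1$ up to terms of second order. Dividing ${\cal A}_0$ by it, we obtain ${\cal A}$.
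\end{proof}

The following lemma implies both parts of Theorem \ref{t1}. Its test functions grow at the critical rate for the strip. This choice was suggested by the proof of Hardy's uncertainty principle \cite{Hardy}.

\begin{lem}\label{l3}
Let $\alpha>\overline\alpha(\theta)$. There are an integer $\ell$ and constants $c,\epsilon_0>0$ such that, for every estimator and every $0<\epsilon\le\epsilon_0$, the set
\begin{align*}
F_\epsilon:=\bigl\{\theta':|\theta'-\theta|\le\ell\epsilon,\ \beta(\vec M,\theta',q\epsilon)<\alpha q^2\epsilon^2\hbox{ for some }q\in\{1,\ldots,\ell\}\bigr\}
\end{align*}
has Lebesgue measure at least $c\epsilon^d$.
\end{lem}
\begin{proof}
By continuity in $s$, we can choose $s\ne1/2$ and $a$ with $2a^*Ga=1$ and $J:=a^*J^{(s)}_\theta a<\alpha$. Fix $c_1,c_2$ with $J<c_1<c_2<\alpha$.

{\it Step 1: the test functions.}
Let $\Omega$ be the strip $0<\mathop{\rm Im}w<1$, and let $w_0=i/2$. On each of the two boundary lines, $\nu$ has the density $\omega(x):=1/(2\cosh\pi x)$, whose integral is $1/2$. Define $\tau\ne0$ by $e^{2\tau}=s/(1-s)$. For $N\ge2$, put
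\begin{align*}
h(w):=\exp\left(\frac{\pi w}{2}-\frac{w^2}{N^2}\right),\qquad f_\pm(w):=e^{\pm i\tau w}h(w).
\end{align*}
These functions are bounded on $\overline\Omega$. For real $x$ they satisfy $f_-(x)=\overline{f_+(x)}$ and $|h(x+i)|=e^{1/N^2}h(x)$.

The function
\begin{align*}
h(x)^2\omega(x)=\frac{e^{-2x^2/N^2}}{1+e^{-2\pi x}}
\end{align*}
has the integral $\Lambda:=N\sqrt{\pi/8}$. It is log-concave and bounded by $1$, so its total variation is at most $2$. Integration by parts gives the first of the bounds
\begin{align}
\left|\int e^{2i\tau x}h(x)^2\omega(x)\,dx\right|\le\frac1{|\tau|},\qquad
\int h(x)\omega(x)\,dx\le\frac4\pi,\label{osc}
\end{align}
and the second follows from $h(x)\omega(x)\le e^{-\pi|x|/2}$.

Note that $1+e^{-2\tau}=1/s$ and $1+e^{2\tau}=1/(1-s)$. Also $f_+\overline{f_-}=e^{2i\tau x}|h|^2$ on both boundary lines. Hence, as $N\to\infty$,
\begin{align*}
\int|f_+|^2d\nu=\frac\Lambda s+O(1),\quad
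\int|f_-|^2d\nu=\frac\Lambda{1-s}+O(1),\quad
\int f_+\overline{f_-}\,d\nu=O(1).
\end{align*}
Together with (\ref{B}), this gives
\begin{align}
E(b):=\int\|\dot Q(b)+f_+B_++f_-B_-\|^2\,d\nu=J\Lambda+O(\sqrt N),\label{energy}
\end{align}
uniformly for $|b|\le1$.

Now consider the spiral $u(x):=2\Re(f_+(x)a)$, $x\in\real$. It satisfies
\begin{align*}
|u(x)|_G^2=h(x)^2\bigl(1+2\Re(e^{2i\tau x}a^TGa)\bigr).
\end{align*}
By (\ref{osc}), every $y\in\real^d$ satisfies
\begin{align*}
\int|y-u|_G^2\,\omega\,dx\ge\int|u|_G^2\,\omega\,dx-2\left|\int u\,\omega\,dx\right|_G^2=\Lambda+O(1).
\end{align*}
Put $q_y(x):=\max\{0,\lceil|y-u(x)|_G\rceil-2\}$. Since $|y-u|_G\le q_y+2$, Minkowski's inequality gives $\int q_y^2\,\omega\,dx\ge\Lambda-O(\sqrt N)$, uniformly in $y$. In view of (\ref{energy}), we can fix $N$ so large that
\begin{align}
\frac{N}{N-1}\max_{|b|\le1}E(b)<c_1\Lambda,\qquad
\alpha\inf_y\int q_y^2\,\omega\,dx\ge c_2\Lambda.\label{N}
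\end{align}
Put $U:=\sup_x|u(x)|_G$, and fix an integer $\ell\ge\max\{3U,1+\sup_x|u(x)|\}$.

{\it Step 2: one cell of outcomes.}
Fix $|b|\le1$, and put $\theta_x:=\theta+\epsilon(b+u(x))$. Write the outcome of the estimator as $\theta+\epsilon(b+y)$. Divide the set $\{|y|_G\le2U\}$ into finitely many Borel cells $S$ of $G$-diameter at most $1$, and choose a point $y_S$ in each. Take $\{|y|_G>2U\}$ as one more cell, with $y_S:=0$. For every cell $S$,
\begin{align*}
|y-u(x)|_G\ge|y_S-u(x)|_G-1\quad(y\in S),\qquad q_{y_S}(x)\le\ell.
\end{align*}
Thus, when $q:=q_{y_S}(x)\ge1$, every outcome in $S$ has $G$-distance greater than $q\epsilon$ from $\theta_x$. It follows that
\begin{align}
\gamma(\rho_{\theta_x},S)\ge\alpha\,q_{y_S}(x)^2\epsilon^2\quad\hbox{whenever }\theta_x\notin F_\epsilon.\label{low}
\end{align}

For small $\epsilon$, apply Lemma \ref{l1} to $A(w):={\cal A}(\epsilon b,\epsilon f_+(w),\epsilon f_-(w))$ and to a cell $S$ with $\gamma(\sigma_{i/2},S)=0$. On the left-hand side, discard the non-negative contribution of the upper boundary line. By (\ref{exp}),
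\begin{align*}
\int\gamma(\sigma_x,S)\,\omega(x)\,dx\le E(b)\epsilon^2+O(\epsilon^3).
\end{align*}
Under (A), we have $\sigma_x=\rho_{\theta_x}$. Under (F), we have $\|\sigma_x-\rho_{\theta_x}\|=o(\epsilon)$ uniformly in $x$ and $b$, and Lemma \ref{lB} gives
\begin{align*}
\gamma(\rho_{\theta_x},S)\le\frac N{N-1}\gamma(\sigma_x,S)+o(\epsilon^2).
\end{align*}
In either case, (\ref{N}) yields
\begin{align}
\int\gamma(\rho_{\theta_x},S)\,\omega(x)\,dx\le c_1\Lambda\epsilon^2\label{up}
\end{align}
for $\epsilon\le\epsilon_0$, where $\epsilon_0$ depends neither on $b$ nor on the estimator.

{\it Step 3: translation of the spiral.}
Combining (\ref{N}), (\ref{low}) and (\ref{up}), we obtain
\begin{align*}
\alpha\ell^2\int1_{F_\epsilon}\bigl(\theta+\epsilon(b+u(x))\bigr)\,\omega(x)\,dx\ge(c_2-c_1)\Lambda
\end{align*}
for every $|b|\le1$. Integrate this over the unit ball in $b$. By Fubini's theorem, the left-hand side becomes at most $\frac12\alpha\ell^2\epsilon^{-d}$ times the measure of $F_\epsilon$. This proves the lemma.
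\end{proof}

\begin{proof}[Proof of Theorem \ref{t1}]
Let $\alpha>\overline\alpha(\theta)$. For each small $\epsilon$, Lemma \ref{l3} gives $r\in[\epsilon,\ell\epsilon]$ and $\theta'$ with $|\theta'-\theta|\le\ell r$ and $\beta(\vec M,\theta',r)<\alpha r^2$. Hence $\alpha_2(\vec M,\theta)\le\alpha$, which proves (\ref{every}).

For a rational $\alpha>0$ and a positive integer $k$, define the Borel set
\begin{align*}
\Theta_{\alpha,k}:=\{\theta':\beta(\vec M,\theta',r)\ge\alpha r^2\hbox{ for all rational }0<r\le1/k\}.
\end{align*}
Suppose that $\alpha(\vec M,\theta)>\overline\alpha(\theta)$. Then $\theta\in\Theta_{\alpha,k}$ for some $k$ and some rational $\alpha>\overline\alpha(\theta)$. For small rational $\epsilon$, the set $F_\epsilon$ is disjoint from $\Theta_{\alpha,k}$. Thus $\theta$ is not a density point of $\Theta_{\alpha,k}$. Lebesgue's density theorem, applied to these countably many sets, gives (\ref{ae}).

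Finally, take the union of the null sets for all positive definite $G'$ with rational entries. Given $G>0$ and $\eta>0$, choose such a $G'$ with $G'\le G\le(1+\eta)G'$. Replacing $G$ by $G'$ does not decrease $\alpha(\vec M,\theta)$, and it increases $\overline\alpha(\theta)$ by a factor of at most $1+\eta$. Hence (\ref{ae}) holds for $G$ outside this union.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t2}]
For a matrix $X$, define $\pi(X)\in\complex^d$ by
\begin{align*}
\pi(X)_j:=\Tr(\partial_j\rho)X=\langle L_j^{(s)},X\rangle_s,
\end{align*}
and write $\|X\|_s^2:=\langle X,X\rangle_s$. For $0<s<1$, orthogonal projection onto the span of the $L_j^{(s)}$ gives
\begin{align}
\|X\|_s^2\ge\pi(X)^*(J_\theta^{(s)})^{-1}\pi(X),\label{proj}
\end{align}
with equality on that span.

Suppose that $V\ge Z(X)$ with $X\in{\cal X}_\theta$. Since $V$ is real, we also have $V\ge\overline{Z(X)}$. For $v\in\complex^d$, the matrix $X_v:=\sum_jv_jX_j$ satisfies $\pi(X_v)=v$ and
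\begin{align*}
\|X_v\|_s^2=v^*\bigl(sZ(X)+(1-s)\overline{Z(X)}\bigr)v\le v^*Vv.
\end{align*}
Hence (\ref{proj}) implies (\ref{alls}).

Conversely, assume (\ref{alls}). For $0<\eta<1/2$, put $V_\eta:=V+\eta I$, and consider the Hermitian forms
\begin{align*}
H_s(X):=\pi(X)^*V_\eta\pi(X)-\|X\|_s^2,\qquad X\in{\cal E},\quad\eta\le s\le1-\eta.
\end{align*}
They depend affinely on $s$. The form $H_s$ is positive definite on the span of the $L_j^{(s)}$, which has dimension $d$. It is negative definite on the kernel of $\pi$ in ${\cal E}$, which has codimension $d$. Thus every $H_s$ is non-degenerate and has exactly $d$ positive eigenvalues.

By Lemma \ref{lA}, there is a $d$-dimensional subspace on which both $H_\eta$ and $H_{1-\eta}$ are positive definite. The map $\pi$ is injective on this subspace, so it has a linear inverse $v\mapsto Y(v)$ there. Since $(1-\eta)\|X\|_0^2\le\|X\|_\eta^2$ and $(1-\eta)\|X\|_1^2\le\|X\|_{1-\eta}^2$, we obtain
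\begin{align}
\pi(Y(v))=v,\qquad\max\{\|Y(v)\|_0^2,\|Y(v)\|_1^2\}\le\frac{v^*V_\eta v}{1-\eta}.\label{lift}
\end{align}

Taking the adjoint interchanges $\|\cdot\|_0$ and $\|\cdot\|_1$, and $V_\eta$ is real. Therefore the linear map $v\mapsto Y(\overline v)^*$ also satisfies (\ref{lift}). By convexity, so does the average of the two maps. This average has the form $v\mapsto\sum_jv_jX_j$ with Hermitian $X_j\in{\cal E}$, and (\ref{lift}) gives
\begin{align*}
\Tr(\partial_k\rho)X_j=\delta_{jk},\qquad Z(X)\le\frac{V_\eta}{1-\eta}.
\end{align*}
The norms $\|X_j\|_{1/2}$ remain bounded as $\eta\to0$. Passing to a convergent subsequence, we get $Z(X)\le V$. Finally, replace $X_j$ by $X_j-(\Tr\rho X_j)I$. This preserves $\pi(X_j)$ and subtracts a positive semidefinite matrix from $Z(X)$. Hence $V\in{\cal V}_\theta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t4}]
In view of Theorem \ref{t3}, whose proof in Section \ref{s5} does not use the present one, it suffices to show that $\alpha_1(\theta)\le\overline\alpha(\theta)$.

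Normalize $a$ by $2a^*Ga=1$, and put $\theta_z:=\theta+2\Re(za)$ for $z\in\complex$. The condition $a^TGa=0$ gives $|\theta_z-\theta_{z'}|_G=|z-z'|$. Put $B:=\sum_ja_j(\partial_j\rho)\rho^{-1/2}$ and $A(z):=\sqrt\rho+zB$. Then $\Tr\sqrt\rho\,A(z)=1$, $\|B\|^2=\overline\alpha(\theta)$ and $\sigma_z=\rho_{\theta_z}+o(|z|)$.

Fix $0<\eta<1$, $t>1$ and $R\ge6|a|$. Consider an estimator for which $\beta_0:=\inf_{|\theta'-\theta|\le R\epsilon}\beta(\vec M,\theta',\epsilon)$ is positive. Divide $\{y:|y-\theta|_G\le\epsilon\}$ into finitely many cells of $G$-diameter less than $\eta\epsilon$. Since $\beta_0>0$, one of these cells satisfies $\gamma(\rho,S)=0$.

Choose $y\in S$, and let $\theta_{z_0}$ be its $G$-orthogonal projection onto the plane $\{\theta_z\}$. Then $|z_0|\le\epsilon$, so the disc $\Omega:=\{|z-z_0|<(1+\eta)\epsilon\}$ contains $0$. For $z\in\partial\Omega$, we have $|\theta_z-\theta|\le R\epsilon$, and every point of $S$ has $G$-distance greater than $\epsilon$ from $\theta_z$. Hence $\gamma(\rho_{\theta_z},S)\ge\beta_0$.

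The harmonic measure seen from $0$ satisfies $\int|z|^2d\nu=(1+\eta)^2\epsilon^2-|z_0|^2$. Lemmas \ref{l1} and \ref{lB} therefore give
\begin{align*}
\beta_0\le\frac t{t-1}(1+\eta)^2\overline\alpha(\theta)\epsilon^2+o(\epsilon^2),
\end{align*}
uniformly in the estimator. Let $\epsilon\to0$, and then let $t\to\infty$ and $\eta\to0$.
\end{proof}

\section{Exponential rates of estimators and their slopes}\label{s5}
\subsection{An estimator for a neighborhood of one point}
Two familiar devices enter the construction. The first is the auxiliary system used in the attainment of the Holevo bound \cite{Hol,YFG}. The second is the joint measurement with Gaussian pointers of Arthurs and Kelly \cite{AK}. A central limit theorem is not enough for our purpose, so we bound the moment generating function directly.

\begin{lem}\label{l4}
Let $V\in{\cal V}_{\theta_0}$, $G=V^{-1}$ and $0<\eta<1$. There are an estimator $\vec M$, a neighborhood of $\theta_0$ and $\epsilon_0>0$ such that $\beta(\vec M,\theta,\epsilon)\ge(1-\eta)\epsilon^2/2$ for all $\theta$ in this neighborhood and all $0<\epsilon\le\epsilon_0$.
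\end{lem}
\begin{proof}
After a linear change of the parameter, we may assume that $V=I$. Choose $X\in{\cal X}_{\theta_0}$ with $Z(X)\le I$. In $\complex^{d+1}$, choose a unit vector $e$ and vectors $e_1,\ldots,e_d$ orthogonal to $e$ whose Gram matrix is $I-Z(X)$. Put
\begin{align*}
\tilde\rho_\theta:=\rho_\theta\otimes|e\rangle\langle e|,\qquad
\tilde X_j:=X_j\otimes I+I\otimes\bigl(|e_j\rangle\langle e|+|e\rangle\langle e_j|\bigr).
\end{align*}
The vector $\mu(\theta):=(\Tr\tilde\rho_\theta\tilde X_j)_j$ satisfies
\begin{align}
\mu(\theta_0)=0,\qquad\partial_k\mu_j(\theta_0)=\delta_{jk},\qquad
\Tr\tilde\rho_{\theta_0}\tilde X_j\tilde X_k=\delta_{jk}.\label{mom}
\end{align}

Fix $0<\delta<1$. Put $\phi(p):=(n\delta/\pi)^{d/4}e^{-n\delta\,p\cdot p/2}$ and
\begin{align*}
K_n(y):=\left(\frac n{2\pi}\right)^{d/2}\int_{\real^d}e^{inp\cdot y}\phi(p)\bigl(e^{-ip\cdot\tilde X}\bigr)^{\otimes n}\,dp.
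\end{align*}
By Plancherel's theorem, $\int K_n(y)^*K_n(y)\,dy=I$. We apply this measurement to $\tilde\rho_\theta^{\otimes n}$ and denote the outcome by $Y_n$.

By the Lie product formula, there is a constant $c$ such that the operator norm of $e^{(v-ip)\cdot\tilde X}$ is at most $e^{c|v|}$ for all real $p$ and $v$. Hence we may shift the contour from $p$ to $p+iv$. Applying Plancherel's theorem again, we obtain
\begin{align}
{\rm E}_\theta\,e^{2nv\cdot Y_n}=e^{n\delta|v|^2}\int\phi(p)^2e^{n\Psi_\theta(p,v)}\,dp,\label{mgf}
\end{align}
where $\Psi_\theta(p,v):=\log\|e^{(v-ip)\cdot\tilde X}\sqrt{\tilde\rho_\theta}\|^2$.

We claim that there is $v_0>0$ such that
\begin{align}
\Psi_\theta(p,v)\le2v\cdot\mu(\theta)+2|v|^2+\frac\delta2(|p|^2+|v|^2)\label{psi}
\end{align}
for all $p\in\real^d$, all $|v|\le v_0$ and all $\theta$ near $\theta_0$. Indeed, $\Psi_\theta$ vanishes at the origin, and its linear term is $2v\cdot\mu(\theta)$. By (\ref{mom}), its quadratic term at $\theta=\theta_0$ is $2|v|^2$. Its Hessian in $(p,v)$ is jointly continuous in $(p,v,\theta)$. Thus Taylor's theorem gives (\ref{psi}) for $|p|,|v|\le r_0$ and $\theta$ near $\theta_0$, for some $r_0>0$. For $|p|>r_0$ we use $\Psi_\theta(p,v)\le2c|v|$. This makes $\Psi_\theta(p,v)-2v\cdot\mu(\theta)$ smaller than $\delta r_0^2/2$ when $v_0$ is small, which proves the claim.

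Substituting (\ref{psi}) into (\ref{mgf}), we obtain
\begin{align*}
{\rm E}_\theta\,e^{2nv\cdot(Y_n-\mu(\theta))}\le2^{d/2}e^{2n(1+\delta)|v|^2},\qquad|v|\le v_0.
\end{align*}
For a unit vector $u$ and $0<r\le2v_0$, Markov's inequality with $v=ru/(2(1+\delta))$ gives
\begin{align*}
{\rm P}_\theta\{u\cdot(Y_n-\mu(\theta))\ge r\}\le2^{d/2}\exp\left(-\frac{nr^2}{2(1+\delta)}\right).
\end{align*}
There is a finite set of unit vectors $u$ such that $\max_uu\cdot y\ge(1-\delta)|y|$ for all $y$. Hence the event $|Y_n-\mu(\theta)|>r$ has exponential rate at least $(1-\delta)^2r^2/(2(1+\delta))$.

By (\ref{mom}), the map $\mu$ has a local inverse which is $(1+\delta)$-Lipschitz on a ball around $0$. Our estimate is $\mu^{-1}(Y_n)$ when $Y_n$ lies in this ball, and $\theta_0$ otherwise. For $\theta$ near $\theta_0$ and small $\epsilon$, an error greater than $\epsilon$ implies $|Y_n-\mu(\theta)|>\epsilon/(1+\delta)$. Therefore
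\begin{align*}
\beta(\vec M,\theta,\epsilon)\ge\frac{(1-\delta)^2}{2(1+\delta)^3}\epsilon^2,
\end{align*}
and it suffices to take $\delta$ small.
\end{proof}

\subsection{An estimator independent of the true parameter}
\begin{proof}[Proof of Theorem \ref{t3}]
Fix $\theta_0$ and $0<\eta<1$. By (\ref{half}) and (\ref{bar}), the real positive definite matrix
\begin{align*}
G':=2(1-\eta)\overline\alpha(\theta_0)G+\frac\eta2J^{(1/2)}_{\theta_0}
\end{align*}
satisfies $G'\le J^{(s)}_{\theta_0}$ for all $0<s<1$. Theorem \ref{t2} shows that $(G')^{-1}\in{\cal V}_{\theta_0}$. Since $|x|_{G'}^2\ge2(1-\eta)\overline\alpha(\theta_0)|x|_G^2$, the corresponding estimator of Lemma \ref{l4} satisfies
\begin{align}
\beta(\vec M,\theta,\epsilon)\ge(1-\eta)^2\overline\alpha(\theta_0)\epsilon^2\label{local}
\end{align}
for the error measured by $G$, uniformly for $\theta$ near $\theta_0$ and small $\epsilon$. Letting $\eta\to0$ and using Theorem \ref{t1}, we get $\alpha_2(\theta_0)=\overline\alpha(\theta_0)$.

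When $G>0$, Theorem \ref{t2} shows that a number $\alpha>0$ is at most $\overline\alpha(\theta)$ exactly when $(2\alpha G)^{-1}\in{\cal V}_\theta$. This is (\ref{hol}).

It remains to prove (\ref{global}), for which we use the standard two-step method. By upper semicontinuity, we can shrink the neighborhood in (\ref{local}) so that the rate is at least $(1-\eta)^3\overline\alpha(\theta)\epsilon^2$ on it. Cover $\Theta_0$ by finitely many such open neighborhoods. Choose $r>0$ so that every ball of radius $r$ centered in $\Theta_0$ lies in one of them.

Apply a fixed informationally complete measurement with finitely many outcomes to each of the first $\lfloor\eta n\rfloor$ copies. Let $\hat\theta$ be a point of $\Theta_0$ whose outcome distribution is closest to the empirical one. By injectivity and compactness, points of $\Theta_0$ at distance at least $r$ have uniformly separated outcome distributions. Hoeffding's inequality then shows that the event $|\hat\theta-\theta|\ge r$ has exponential rate at least some $c'>0$, for all $\theta\in\Theta_0$.

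On the remaining copies, use the estimator of a neighborhood containing the ball of radius $r$ around $\hat\theta$. The resulting estimator satisfies
\begin{align*}
\beta(\vec M,\theta,\epsilon)\ge\min\{c',(1-\eta)^4\overline\alpha(\theta)\epsilon^2\}
\end{align*}
for all $\theta\in\Theta_0$ and all small $\epsilon$. Since $\overline\alpha$ is bounded on $\Theta_0$ and $\eta$ is arbitrary, (\ref{global}) follows.
\end{proof}

\section{Conclusion}
For finite-dimensional families satisfying the assumptions of Section \ref{s2}, the Holevo bound gives the optimal large deviation slope of point estimation with ellipsoidal error regions. No estimator exceeds it on a set of positive measure. The proof does not require a finite relative entropy, so it covers analytic families with moving support. The formula (\ref{bar}) reduces the computation of the slope to an eigenvalue problem with one scalar parameter. Theorem \ref{t4} shows that non-commutativity alone does not force a gap between point estimation and interval estimation.

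Several questions are left open. We have not determined $\alpha_1(\theta)$ outside the case of Theorem \ref{t4}, and we have not treated error regions other than ellipsoids. Our estimators approach the supremum defining $\alpha_2(\theta)$, but we have not shown that it is attained. Finally, when the rank is deficient, analyticity is used to place one side of the strip exactly in the family. We do not know whether it can be replaced by smoothness.

\appendix
\section{Pairs of Hermitian forms}
The next lemma is closely related to the description of higher rank numerical ranges by Li and Sze \cite{LS}. We give a direct proof, whose last step is the inertia argument of Ostrowski and Schneider \cite{OS}.

\begin{lem}\label{lA}
Let $H_0$ and $H_1$ be Hermitian matrices. Suppose that $(1-t)H_0+tH_1$ is invertible for all $0\le t\le1$, and that $H_0$ has exactly $d$ positive eigenvalues. Then there is a $d$-dimensional subspace on which both $H_0$ and $H_1$ are positive definite.
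\end{lem}
\begin{proof}
First we find a matrix $Y$ such that $H_kY+Y^*H_k>0$ for $k=0,1$. Suppose that there is none. Then the real linear space of pairs $(H_kY+Y^*H_k)_{k=0,1}$ misses the open cone of positive definite pairs. By separation, there are $P_0,P_1\ge0$, not both zero, such that $\Re\Tr(P_0H_0+P_1H_1)Y=0$ for all $Y$. Hence $H_0P_0+H_1P_1=0$.

Put $P:=P_0+P_1$. Diagonalizing $P^{-1/2}P_1P^{-1/2}$ on the range of $P$, we find $0\le t\le1$ and a vector $x$ with $Px\ne0$ and $P_1x=tPx$. Then $((1-t)H_0+tH_1)Px=0$, which contradicts the assumption. Thus $Y$ exists.

The matrix $Y$ has no eigenvalue on the imaginary axis, since an eigenvector would satisfy $x^*(H_0Y+Y^*H_0)x=0$. So the space is the direct sum of the spectral subspaces $E_+$ and $E_-$ of $Y$ for the right and left half planes.

For $x\ne0$, the function $t\mapsto(e^{tY}x)^*H_k(e^{tY}x)$ is strictly increasing. It tends to $0$ as $t\to-\infty$ when $x\in E_+$, and as $t\to+\infty$ when $x\in E_-$. Therefore both forms are positive definite on $E_+$ and negative definite on $E_-$. In particular, $\dim E_+=d$.
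\end{proof}

\section{Perturbation of a full-rank state}
\begin{lem}\label{lB}
Let $\rho$ be a full-rank state and let $t>1$. There are a neighborhood of $\rho$ and a constant $C$ such that
\begin{align*}
\gamma(\sigma',S)\le\frac t{t-1}\gamma(\sigma,S)+C\|\sigma-\sigma'\|^2
\end{align*}
for all states $\sigma,\sigma'$ in this neighborhood, all estimators and all Borel sets $S$.
\end{lem}
\begin{proof}
Consider the sandwiched relative R\'enyi entropy
\begin{align*}
D_t(\sigma\|\sigma'):=\frac1{t-1}\log\Tr\left((\sigma')^{\frac{1-t}{2t}}\sigma(\sigma')^{\frac{1-t}{2t}}\right)^t.
\end{align*}
It is additive under tensor products. For $t>1$, it is non-negative and does not increase under measurements \cite{Bei,FL}.

Put $P:=\Tr\sigma^{\otimes n}M_n(S)$ and $P':=\Tr(\sigma')^{\otimes n}M_n(S)$. The above properties give $P^t\le(P')^{t-1}e^{n(t-1)D_t(\sigma\|\sigma')}$. Hence
\begin{align*}
\gamma(\sigma',S)\le\frac t{t-1}\gamma(\sigma,S)+D_t(\sigma\|\sigma').
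\end{align*}
On pairs of full-rank states, $D_t$ is smooth and takes its minimum value $0$ on the diagonal. Thus it is at most $C\|\sigma-\sigma'\|^2$ near $(\rho,\rho)$.
\end{proof}

\end{document}
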